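# The minimal penalty of the reversed comparative method in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Gaussian regression on a random design when the regression function is a finite combination of elements of an infinite basis of $L^2$. Coq's reversed comparative methods examine each index separately, with a penalty $\alpha(n)$ common to all indices. We show that they are inconsistent on every Hilbert basis, and on every unconditional basis, when $\alpha(n)=c\,\sigma^2\ln n/\ln\ln n$ with $c<2/e$. We construct a Hilbert basis on which they are strongly consistent for every $c>2/e$. We also construct a conditional Schauder basis on which the finite-dimensional conditions $\ln\ln n=o(\alpha(n))$ and $\alpha(n)=o(n)$ suffice for the adapted method.

**Keywords and phrases:** Information criteria, Minimal penalty, Strong consistency, Complete orthonormal systems, Self-normalized sums.

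## Introduction

We consider the recovery of the support of a regression function $f^\star$ from $n$ noisy values at random points. For this problem Coq [4] introduces the *reversed comparative method*, which keeps a basis function when the model made of that function alone has an information criterion no larger than the empty model. An adapted version treats non-orthogonal bases. In finite dimension, he proves that the first method on an orthonormal basis, and the second on any basis, are strongly consistent [4, theorem 3.1] under the hypothesis

$$\alpha(n)=o(n),\qquad \ln\ln n=o(\alpha(n)). \tag{$H_\alpha$}$$

Since only one-dimensional models are fitted, he suggests in [4, part 2.3.3] that the reversed method could serve for an infinite basis. He states no theorem in that case. We determine how far the consistency result extends.

The rate $\ln\ln n$ goes back to Hannan and Quinn [10]; see also Nishii [13] and Rao and Wu [15]. For infinitely many *nested* models, Csiszár and Shields [5] prove the consistency of BIC for Markov chains. Gassiat and van Handel [9] show, under entropy assumptions, that $\ln\ln n$ remains the minimal rate for nested models of unbounded order. For finitely many unordered functions, the relevant benchmarks are the universal threshold $2\sigma^2\ln n$ of Donoho and Johnstone [6] and the law of the maximal spurious correlation of sub-Gaussian covariates, studied by Fan, Shao and Zhou [7].

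Here infinitely many functions receive the same penalty, and nothing is assumed about them beyond the basis property. We find that the minimal penalty, optimized over all Hilbert bases of $L^2$, is

$$\kappa_n=\frac{2\sigma^2}{e}\,\frac{\ln n}{\ln\ln n}.$$

In particular, there is no Hilbert basis for which $(H_\alpha)$ is sufficient. On the other hand, BIC fails on the cosine and Haar bases but succeeds on a suitable one. We know of no earlier bound above the order $\ln\ln n$ that is valid for every complete orthonormal system, and of no earlier complete system that goes below the order $\ln n$.

Our Hilbert basis uses the Haar-type orthogonal matrices of Olevskii [14]. What is specific to the present problem is the choice of the functions to which they are applied. Our conditional basis adds multiples of one large vector to a whole block of functions, an idea close to that of Freeman, Powell and Taylor [8].

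Parts 1 and 2 describe the model and the method. Part 3 gives the lower bound (theorem 3.1) and its sharpness (theorem 3.2). Part 4 treats conditional bases (theorem 4.1). The proofs are in appendices A to E.

## 1. Modelization

### 1.1. Regression space

Let $w$ be a probability density, positive almost everywhere on an interval $I$, and let $\mu$ be the corresponding measure. The scalar product and norm of the real space $L^2=L^2(\mu)$ are denoted by $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$.

Let $(f_j)_{j\ge1}$ be a Schauder basis of $L^2$ and $(\phi_j)$ its dual system, so that $\langle f_j,\phi_k\rangle_w=\mathbb 1_{j=k}$. For a Hilbert (complete orthonormal) basis, $\phi_j=f_j$. A basis is *unconditional* if all its expansions converge in every order, and *conditional* otherwise.

Throughout the paper, $f^\star=\sum_j a_j^\star f_j$ has a **finite** support $S^\star=\{j:a_j^\star\ne0\}$.

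### 1.2. Observations

Let $X_1,X_2,\dots$ have law $\mu$ and $G_1,G_2,\dots$ have law $\mathcal N(0,\sigma^2)$ with $\sigma>0$, all independent. We observe $X_i$ and

$$Y_i=f^\star(X_i)+G_i,\qquad i\le n.$$

We write $\langle\phi,Y\rangle_n=\sum_{i\le n}\phi(X_i)Y_i$ and $\|\phi\|_n^2=\sum_{i\le n}\phi(X_i)^2$.

## 2. The criterion and its use

### 2.1. Reversed comparative methods

The criterion of a model is its residual sum of squares plus $\alpha(n)$ times its dimension. Fitting a single function $\phi$ lowers the residual sum of squares of the empty model by

$$T_n(\phi)=\frac{\langle\phi,Y\rangle_n^2}{\|\phi\|_n^2},$$

with the convention $0/0=0$. This quantity is unchanged when $\phi$ is rescaled. The selected support is

$$\widehat S_n=\{j\ge1:\ T_n(\phi_j)\ge\alpha(n)\}. \tag{2.1}$$

This is the adapted reversed method of [4, (2.6)], because $\phi_j$ is normal to all $f_k$ with $k\neq j$. For a Hilbert basis it is the reversed method of [4, (2.5)]. The method is *strongly consistent* if, almost surely, $\widehat S_n=S^\star$ for all large $n$.

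For $j\in S^\star$, the ratio $T_n(\phi_j)/n$ has a positive almost sure limit. Hence $\alpha(n)=o(n)$ gives $S^\star\subset\widehat S_n$ eventually, and the question is to compare $\alpha(n)$ with

$$M_n=\sup_{j\notin S^\star}T_n(\phi_j).$$

### 2.2. Two classical bases

Take the uniform design on $(0,1)$.

For the cosine basis, Kronecker's theorem shows that, almost surely, the vectors $(\cos\pi jX_i)_{i\le n}$ accumulate at every point of $[-1,1]^n$. Therefore $M_n=\sum_{i\le n}Y_i^2$, and no penalty $o(n)$ is consistent.

For the Haar basis, each $X_i$ is the only sample point in the support of infinitely many basis functions. Therefore $M_n\ge\max_{i\le n}Y_i^2\sim2\sigma^2\ln n$, and the BIC penalty $\sigma^2\ln n$ is inconsistent.

## 3. Stability on Hilbert bases

### 3.1. A lower bound valid for every basis

**Theorem 3.1** *Let $(f_j)$ be any unconditional basis of $L^2$, for instance a Hilbert basis, and let $f^\star$ have finite support. For every $\varepsilon>0$,*

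$$\limsup_{n\to\infty}\ \mathbb P\big(M_n>(1-\varepsilon)\kappa_n\big)=1.$$

*Consequently $\limsup M_n/\kappa_n\ge1$ a.s. If $\limsup\alpha(n)/\kappa_n<1$, then $\liminf\mathbb P(\widehat S_n=S^\star)=0$.*

The proof is in appendix C.

### 3.2. An extremal basis

**Theorem 3.2** *There is a Hilbert basis of $L^2$, depending only on $w$ and with each element bounded, such that for every $\sigma>0$ and every $f^\star$ with finite support, almost surely,*

$$\text{(i)}\quad\limsup_{n\to\infty}\frac{M_n}{\kappa_n}=1,\qquad\qquad\text{(ii)}\quad\liminf_{n\to\infty}\frac{M_n}{\ln\ln n}<\infty .$$

*On this basis, the reversed comparative method is strongly consistent whenever $\alpha(n)=o(n)$ and $\liminf\alpha(n)/\kappa_n>1$.*

The proof is in appendix D. Assertion (i) shows that the rate and the constant of theorem 3.1 are optimal. Assertion (ii) shows that the lower bound cannot be required to hold at all large sample sizes. We do not decide consistency for penalties equivalent to $\kappa_n$.

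### 3.3. Origin of the constant

The following description is informal and is not used in the proofs. Put $s=\ln n/\ln\ln n$.

A family of $e^{ys}$ nearly orthogonal functions normally gives a maximum of size $2\sigma^2ys$. One can lower it by giving these functions large values at fewer than $s$ sample points. This enlarges the denominator of $T_n$, while the noise at so few points is negligible. The useful large values lie on sets of measure roughly between $1/n$ and $(\ln n)/n$.

As $n$ grows, these values must in turn be masked by larger ones. Bessel's inequality makes the number of different directions grow with the energy that is added. At a steady rate of growth the denominator gains a factor $e^y$, and the maximum becomes $2\sigma^2s\,ye^{-y}$.

Completeness forces $y$ to be large at some scales, whereas $y$ tends to $0$ for any finite family. One must therefore pass through $y=1$, where $ye^{-y}=1/e$.

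## 4. Stability on conditional bases

Unconditionality cannot be removed from theorem 3.1.

**Theorem 4.1** *There is a Schauder basis of $L^2$, depending only on $w$, such that for every $\sigma>0$ and every $f^\star$ with finite support,*

$$0<\limsup_{n\to\infty}\frac{M_n}{\ln\ln n}<\infty\quad a.s.$$

*On this basis, the adapted reversed comparative method is strongly consistent under $(H_\alpha)$.*

The proof is in appendix E. By theorem 3.1, this basis is conditional. Table 1 collects the results.

**Table 1.** *Bases and upper growth rate of $M_n$.*

| Basis | Growth of $M_n$ (limsup) |
|---|---|
| Cosine, uniform design | order $n$ |
| Haar, uniform design | at least $2\sigma^2\ln n$ |
| Any unconditional basis | at least $\kappa_n$ |
| Hilbert basis of theorem 3.2 | $\kappa_n$ |
| Conditional basis of theorem 4.1 | order $\ln\ln n$ |

## Appendix A: Notations

Composition with the distribution function of $w$ reduces everything to the uniform design on $(0,1)$, which we assume from now on. We put $s(\ell)=\ell/\ln\ell$. The remaining notations, and appendix B, serve only for the two constructions.

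### A.1. Layers

Partition $(0,1)$ into intervals $A_1,A_2,\dots$, called *layers*, of lengths

$$p_m=(e^{1/2}-1)e^{-m/2}.$$

For a function $\phi$, let $\phi^{[m]}=\phi\,\mathbb 1_{A_1\cup\dots\cup A_m}$ be its *truncation*.

For $\beta\in\ell^2$ and a Walsh function $W$, let $\beta\otimes W$ be the function that equals, on each $A_m$, the affine copy of $W$ multiplied by $\beta_mp_m^{-1/2}$. Then $L^2$ is the orthogonal sum of the spaces $\ell^2\otimes W$, each isometric to $\ell^2$.

We call $\beta\otimes W$ *elementary* when $\beta$ is a finitely supported unit vector. An orthonormal family of elementary functions that uses each $W$ finitely often can be completed into a Hilbert basis by elementary functions. Indeed, it suffices to complete it in each $\ell^2\otimes W$.

### A.2. Ranges of sample sizes

Fix $\delta\in(0,1/4)$. For a large integer $q$, put $\ell=\sqrt q$ and $N_q=\lfloor e^{\ell}\rfloor$. Then $N_{q+1}/N_q\to1$, and $\ln n=\ell+o(1)$ for $N_q\le n\le N_{q+1}$. Define

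$$a=\max\{m:N_qp_m\ge\ell/(\ln\ell)^2\},\qquad b=\max\{m:N_qp_m\ge12\delta^{-2}\ln\ell\}.$$

As $q\to\infty$, for $n$ in this range,

$$a\sim b\sim2\ell,\qquad b-a\sim2\ln\ell,\qquad np_a=o(s(\ell)),\qquad np_b=O(\ln\ell). \tag{A.1}$$

Moreover $b$ takes every large integer value, since it is the integer part of a sequence that tends to infinity with increments tending to $0$.

The letter $C$ denotes constants that may depend on $\delta,\sigma,f^\star$, but not on $q$, $n$ or the function being tested.

## Appendix B: Some technical lemmas

In the first lemma, the $\phi_j$ are bounded and are grouped into finite blocks indexed by positive integers $r$. We let $D_r(m)\ge1$ be an upper bound for the number of nonzero truncations $\phi_j^{[m]}$ in block $r$, counted up to proportionality.

**Lemma B.1** *Assume that $f^\star$ is bounded and vanishes outside finitely many layers. Almost surely, for all large $q$ and all $n\in[N_q,N_{q+1}]$, the following hold with $N=N_{q+1}$.*

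*(i) For $m\le b$, the layer $A_m$ contains between $(1-2\delta)np_m$ and $(1+2\delta)np_m$ of the points $X_1,\dots,X_n$.*

*(ii) We have $T_n(\phi)\le C\ln\ell$ for every $\phi$ such that either $\phi^{[b]}=0$, or*

$$p_m^{1/2}|\phi|\le2\cdot2^{m/2}\ \text{ on }A_m\text{ for all }m\le b,\qquad p_b^{1/2}|\phi|\ge\tfrac14\,2^{b/2}\ \text{ on }A_b. \tag{B.1}$$

*(iii) Let $m\in\{a,b\}$ and $r\le b$, and let $\phi=\phi_j$ belong to block $r$, with $j\notin S^\star$. With $t^2=2\ln D_r(m)+4\ln q$,*

$$|\langle\phi,Y\rangle_n|\le t\Big(\sigma\|\phi^{[m]}\|_N+\sqrt N\,\|\phi f^\star\|_\infty\Big)+C\sqrt{np_m}\,\|\phi\|_n .$$

**Proof:** At times $N_q$ and $N_{q+1}$, Chernoff's bound shows that the count of a layer $m\le b$ has relative error above $\delta$ with probability at most $2\ell^{-4}$. The sum over the layers is $O(q^{-3/2})$. The Borel–Cantelli lemma and the monotonicity of the counts give (i).

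Next let $m\le b$, $B_m=\bigcup_{k\ge m}A_k$ and $p=\mu(B_m)$, so that $p_m\le p\le3p_m$. We have

$$\mathbb E\exp\big(G_1^2\mathbb 1_{B_m}(X_1)/4\sigma^2\big)=1+(\sqrt2-1)p\le e^{p/2}.$$

Hence $\sum_{i\le N}G_i^2\mathbb 1_{B_m}(X_i)$ exceeds $4\sigma^2Np$ with probability at most $e^{-Np/2}\le\ell^{-6}$. The Borel–Cantelli lemma and the assumptions on $f^\star$ give, for large $q$,

$$\sum_{i\le n}Y_i^2\,\mathbb 1_{B_m}(X_i)\le Cnp_m,\qquad m\le b. \tag{B.2}$$

By the Cauchy–Schwarz inequality, every function $\phi$ then satisfies

$$|\langle\phi-\phi^{[m]},Y\rangle_n|\le C\sqrt{np_m}\,\|\phi\|_n,\qquad m\le b. \tag{B.3}$$

Under (B.1), apply Cauchy–Schwarz on each layer, with (i) and (B.2). Since $2^mp_m$ increases geometrically,

$$|\langle\phi^{[b]},Y\rangle_n|\le C\sum_{m\le b}\sqrt{n2^m}\sqrt{np_m}\le C\sqrt{n2^b}\sqrt{np_b}\le C\sqrt{np_b}\,\|\phi\|_n .$$

The same bound is trivial if $\phi^{[b]}=0$. With (B.3) and (A.1), this proves (ii).

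For (iii), let $h=\phi^{[m]}$. For large $q$ we have $hf^\star=\phi f^\star$, and this function has mean $0$ because $j\notin S^\star$. Each of the events

$$\max_{n\le N}|\langle h,G\rangle_n|>t\sigma\|h\|_N,\qquad \max_{n\le N}\Big|\sum_{i\le n}(hf^\star)(X_i)\Big|>t\sqrt N\,\|hf^\star\|_\infty$$

has probability at most $2e^{-t^2/2}$. For the first, use Doob's inequality conditionally on the design. For the second, use the maximal form of Hoeffding's inequality [12].

These events do not change when $h$ is rescaled. Their union over $h$, $r\le b$ and $m\in\{a,b\}$ thus has probability at most $8bq^{-2}$, which is summable. Adding (B.3) gives (iii). □

The *constant* of a basis is the supremum of the norms of its partial sum projections.

**Lemma B.2** *There is $C_0\ge1$ with the following property. For every $B\ge1$, there are a Euclidean space with a basis $x_1,\dots,x_J$ of constant at most $C_0$, signs $\epsilon_i$, and vectors $u,\eta$ such that*

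$$\|u\|=1,\qquad\|\eta\|\le1,\qquad\langle x_i,\eta\rangle=\epsilon_iB\langle x_i,u\rangle\quad(i\le J).$$

**Proof:** Hilbert space has a conditional Schauder basis $(x_i)$ (Babenko [3]; see [11]). Let $C_0$ be its constant. By conditionality, the sign changes $\Delta:x_i\mapsto\epsilon_ix_i$ on the spaces $\mathrm{Vect}(x_1,\dots,x_J)$ are not uniformly bounded. Choose one with $\|\Delta\|\ge B$, then $\eta$ in that space with $\|\eta\|\le1$ and $\|\Delta^*\eta\|=B$. Set $u=\Delta^*\eta/B$. □

## Appendix C: Proof of theorem 3.1

A normalized unconditional basis of a Hilbert space is a Riesz basis, and so is its dual [11]. After rescaling, we may thus assume that for some $c_0>0$,

$$c_0\|h\|_w^2\le\sum_j\langle h,\phi_j\rangle_w^2\le\|h\|_w^2,\qquad h\in L^2. \tag{C.1}$$

It follows that

$$\sum_j\|\phi_j\|_{L^1}^2=\infty. \tag{C.2}$$

Indeed, along the Rademacher functions $R_k$, each term $\langle R_k,\phi_j\rangle_w^2$ tends to $0$ and is at most $\|\phi_j\|_{L^1}^2$. If the series converged, dominated convergence would contradict (C.1).

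Discard the finitely many indices of $S^\star$ and renumber the others. Both (C.2) and the upper bound in (C.1) remain true, and they are all we use. Fix $\delta\in(0,1/4)$.

### C.1. Choice of a scale

Since $\mu$ has no atom, there are sets $E_j(0)\supset E_j(1)\supset\cdots$ with $\mu(E_j(k))=e^{-k}$, such that the values of $|\phi_j|$ on $E_j(k)$ are at least those outside it, up to null sets. Put

$$v_j(k)=\int_{E_j(k)^c}\phi_j^2\,d\mu .$$

Comparison with the mean on $E_j(k)\setminus E_j(k+1)$, and the Cauchy–Schwarz inequality, give respectively

$$\phi_j^2\le2e^k\big(v_j(k+1)-v_j(k)\big)\quad\text{a.e. outside }E_j(k), \tag{C.3}$$

$$\int_{E_j(k)}|\phi_j|\,d\mu\le\sum_{i\ge k}e^{-i/2}\big(v_j(i+1)-v_j(i)\big)^{1/2}. \tag{C.4}$$

With $k=0$, (C.4) yields $\|\phi_j\|_{L^1}^2\le3\sum_{i\ge0}e^{-i/2}v_j(i+1)$. In view of (C.2), the nondecreasing and possibly infinite quantity $\sum_jv_j(k)$ exceeds $e^{s(k)}$ for infinitely many $k$.

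Take such a $k$, as large as we wish, and a finite set of indices over which the sum $V=\sum_j v_j$ already satisfies $V(k)\ge e^{s(k)}$. From now on we consider only these indices. The function $V$ is bounded, so $Ve^{-s}$ attains its maximum over the integers of $[k,\infty)$ at some $\ell$. Since $s(\ell+u)-s(\ell)\le u/\ln\ell$,

$$V(\ell)\ge e^{s(\ell)},\qquad V(\ell+u)\le e^{u/\ln\ell}\,V(\ell)\quad(u=0,1,2,\dots). \tag{C.5}$$

All limits below are taken along a sequence of such choices with $\ell\to\infty$.

Let $\omega=\lfloor(\ln\ell)^{1/3}\rfloor$, and consider $\omega$ consecutive intervals of length $2\omega$ starting from $\lceil\ln\ell\rceil$. For $u$ in their union, (C.5) gives $V(\ell+u)\le(e+o(1))V(\ell)$. The midpoint $U$ of one of them therefore satisfies

$$V(\ell+U+\omega)-V(\ell+U-\omega)\le3V(\ell)/\omega .$$

We take $n=\lfloor e^{\ell+U}\rfloor$. Then $n\ge\ell e^\ell$ and $\ln n\sim\ell$.

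### C.2. Good indices

Give the index $j$ the probability $\pi_j=v_j(\ell)/V(\ell)$. When $\pi_j>0$, put $\rho_j(u)=v_j(\ell+u)/v_j(\ell)\ge1$. Call such an index *good* if

$$\sum_{u\ge1}e^{-u/2}(\rho_j(u)-1)\le\omega^{-2}, \tag{C.6}$$

$$\rho_j(U+\omega)-\rho_j(U-\omega)\le\omega^{-1/2},\qquad\rho_j(U+\omega)\le e+\delta. \tag{C.7}$$

The three left-hand sides have $\pi$-means at most $O(1/\ln\ell)$, $3/\omega$ and $e+o(1)$. By Markov's inequality, the good indices have total probability at least $\delta/(e+\delta)-o(1)\ge\delta/4$.

For a good $j$, set

$$\psi_j=\phi_j/\sqrt{v_j(\ell)},\qquad h_j=\psi_j\mathbb 1_{E_j(\ell)^c}.$$

Condition (C.6) implies $\rho_j(u)-1\le\omega^{-2}e^{u/2}$. From (C.3) and (C.4) we get

$$\|h_j\|_w=1,\qquad\|h_j\|_\infty\le2\omega^{-1}e^{\ell/2},\qquad\|\psi_j-h_j\|_{L^1}\le6\omega^{-1}e^{-\ell/2}. \tag{C.8}$$

### C.3. A large separated family

Pick a good index $j$ and delete every good $k$ with $|\langle h_j,\psi_k\rangle_w|>\delta$, which includes $j$ itself. Repeat until no good index remains. By (C.1), the indices deleted at one step satisfy

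$$\sum_k v_k(\ell)\le\delta^{-2}\sum_k\langle h_j,\phi_k\rangle_w^2\le\delta^{-2}.$$

Hence at least $\delta^3V(\ell)/4$ indices are picked. Keep a set $\mathcal J$ of exactly $\lceil\delta^3e^{s(\ell)}/4\rceil$ of them. By (C.8), distinct $j,k\in\mathcal J$ satisfy $|\langle h_j,h_k\rangle_w|\le\delta+12\omega^{-2}$.

Consider

$$d_{jk}=(h_j-h_k)^2\,\mathbb 1_{(E_j(\ell)\cup E_k(\ell))^c}\le(\psi_j-\psi_k)^2 .$$

We have $(h_j-h_k)^2\le16\omega^{-2}e^\ell$, and the removed set has measure at most $2e^{-\ell}$. For large $\ell$, therefore, $0\le d_{jk}\le e^\ell$ and $\int d_{jk}\,d\mu\ge2-3\delta$. Chernoff's lower bound gives

$$\mathbb P\Big(\sum_{i\le n}d_{jk}(X_i)<(2-4\delta)n\Big)\le e^{-\delta^2ne^{-\ell}/8}\le e^{-\delta^2\ell/8}.$$

There are only $e^{o(\ell)}$ pairs. With probability tending to $1$, we thus have

$$\|\psi_j-\psi_k\|_n^2\ge(2-4\delta)n\quad\text{for all distinct }j,k\in\mathcal J. \tag{C.9}$$

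We now bound $\|\psi_j\|_n^2/n$ by splitting $(0,1)$ into three sets.

⋆ Outside $E_j(\ell+U-\omega)$, (C.3) and (C.7) give $\psi_j^2=O(ne^{-\omega})$. This part has mean at most $e+\delta$ and variance $O(e^{-\omega})$.

⋆ The part on $E_j(\ell+U-\omega)\setminus E_j(\ell+U+\omega)$ has mean at most $\omega^{-1/2}$.

⋆ The set $E_j(\ell+U+\omega)$ contains a sample point with probability at most $e^{-\omega}$.

Consequently the inequality

$$\|\psi_j\|_n^2\le(e+2\delta)n \tag{C.10}$$

fails with probability $o(1)$, uniformly in $j\in\mathcal J$. By Markov's inequality, with probability tending to $1$, it holds on a subset $\mathcal J'$ containing at least half of $\mathcal J$.

### C.4. Conclusion

Condition on a design for which (C.9) holds and $|\mathcal J'|\ge|\mathcal J|/2$. The variables

$$Z_j=\langle\psi_j,G\rangle_n/(\sigma\sqrt n),\qquad j\in\mathcal J',$$

form a centered Gaussian vector with variances at most $4$ and $\mathbb E(Z_j-Z_k)^2\ge2(1-2\delta)$.

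The Sudakov–Fernique inequality [1] says that the expected maximum of a centered Gaussian vector increases with the variances of its increments. Comparison with independent variables gives

$$\mathbb E\max_{\mathcal J'}Z_j\ge(1-o(1))\sqrt{2(1-2\delta)s(\ell)}.$$

Since the variances are bounded, Gaussian concentration [1] yields $\max_{\mathcal J'}Z_j^2>2(1-3\delta)s(\ell)$ with probability tending to $1$, uniformly over such designs.

By Anderson's inequality [2], translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. The last statement thus remains true with $Y$ in place of $G$. Together with (C.10), it gives

$$M_n\ge\frac{2(1-3\delta)}{e+2\delta}\,\sigma^2s(\ell)$$

with probability tending to $1$. As $s(\ell)\sim\ln n/\ln\ln n$ and $\delta$ is arbitrary, the first assertion follows.

The almost sure assertion follows from $\mathbb P(\limsup\Omega_n)\ge\limsup\mathbb P(\Omega_n)$, valid for any events $\Omega_n$. The last assertion holds because $M_n>\alpha(n)$ implies $\widehat S_n\not\subset S^\star$. □

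## Appendix D: Proof of theorem 3.2

### D.1. The profiles

We build one block for each $r\ge2$, using integers $\tau_r$ defined recursively from $\tau_2=8$. Given $\tau_r$, let

$$\Lambda(x)=\min\big(x,\ \tau_r^{1/r}x^{1-1/r}\big),\qquad x\ge0 .$$

We omit the index $r$ when the block is fixed. The function $\Lambda$ increases to infinity with slope at most $1$, and $\Lambda(x)/x^{1-1/r}$ is nondecreasing.

Put $\lambda(0)=0$. For $m\ge1$, put $\lambda(m)=\lfloor\Lambda(m)\rfloor$ if this integer exceeds $\Lambda(m-1)$, and $\lambda(m)=\Lambda(m)$ otherwise. Then

$$\Lambda(m-1)<\lambda(m)\le\Lambda(m),\qquad\lambda(m)=m\ \text{ for }m\le\tau_r. \tag{D.1}$$

The sequence $\lambda$ is strictly increasing. It takes each integer value $k\ge0$ at the first integer $m_k$ such that $\Lambda(m_k)\ge k$.

Since $\Lambda(x)=O(x^{1-1/r})$, we can choose an integer $K=K_r\ge\tau_r$ such that

$$K\le m_K/(\ln m_K)^2. \tag{D.2}$$

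We then set $\tau_{r+1}=\lceil e^{K_r}\rceil$. Note that $\tau_r\ge r$ and that $K_r$ increases with $r$. Finally, put

$$\bar\lambda(m)=\min(\lambda(m),K),\qquad c_m=\big(2^{\bar\lambda(m)}-2^{\bar\lambda(m-1)}\big)^{1/2}.$$

For $0\le k<K$, the sequence $\gamma_{r,k}=\big(2^{-k/2}c_m\mathbb 1_{m_k<m\le m_{k+1}}\big)_m$ is a unit vector of $\ell^2$.

### D.2. The basis

To each $r$ and each word $\theta\in\{\pm1\}^k$ with $0\le k<K_r$, assign its own Rademacher function $R_{r,\theta}$. The functions $g_{r,\theta}=\gamma_{r,k}\otimes R_{r,\theta}$ are orthonormal. Complete them into a Hilbert basis by elementary functions $u_2,u_3,\dots$

For $\xi\in\{\pm1\}^{K_r}$, define

$$F_{r,\xi}=u_r+\sum_{k=0}^{K_r-1}2^{k/2}\,\xi_{k+1}\,g_{r,(\xi_1,\dots,\xi_k)} .$$

Up to normalization, this is the action of an Olevskii matrix. We have $\|F_{r,\xi}\|_w^2=2^{K_r}$. If $\xi$ and $\xi'$ first differ at position $k+1$, then

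$$\langle F_{r,\xi},F_{r,\xi'}\rangle_w=1+\sum_{i<k}2^i-2^k=0 .$$

These $2^{K_r}$ functions therefore span the space generated by $u_r$ and the $g_{r,\theta}$. The functions $2^{-K_r/2}F_{r,\xi}$, over all $r$ and $\xi$, form our Hilbert basis. Each is bounded and lives on finitely many layers, so lemma B.1 applies.

### D.3. A bound for one block

Fix $\delta$, and work on the event of lemma B.1 with $q$ large. Let $F=F_{r,\xi}$ have its index outside $S^\star$, and write $u_r=\beta\otimes W$. On the layer $A_m$,

$$\big|c_m-|\beta_m|\big|\le p_m^{1/2}|F|\le c_m+|\beta_m|. \tag{D.3}$$

Since $c_m\le2^{m/2}$, we get $\|Ff^\star\|_\infty\le C$.

Now $\sum_{i\le m}c_i^2=2^{\bar\lambda(m)}-1$. Lemma B.1 (i) and the triangle inequality give, for $m\in\{a,b\}$ and $N_q\le n\le N_{q+1}$,

$$\sqrt{1-2\delta}\,\big(2^{\bar\lambda(m)/2}-2\big)\le\frac{\|F^{[m]}\|_n}{\sqrt n}\le\sqrt{1+2\delta}\,\big(2^{\bar\lambda(m)/2}+1\big). \tag{D.4}$$

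Here $\bar\lambda(m)\ge\min(a,\tau_r)\ge8$. It follows that

$$Q_m:=\frac{\sigma\|F^{[m]}\|_N+\sqrt N\,\|Ff^\star\|_\infty}{\|F^{[b]}\|_n}\le C,\qquad m\in\{a,b\}.$$

The truncation $F^{[m]}$ depends only on the first $\lceil\bar\lambda(m)\rceil$ letters of $\xi$, so we may take $D_r(m)=2^{\bar\lambda(m)+1}$. If $\tau_r<b$, then $r\le b$. As $\ln q\le Cnp_m$, lemma B.1 (iii) then yields

$$T_n(F)^{1/2}\le Q_m\sqrt{2\bar\lambda(m)\ln2}+C\sqrt{np_m},\qquad m\in\{a,b\}. \tag{D.5}$$

### D.4. Proof of assertion (i)

Write $s=s(\ell)$. We distinguish three cases, with estimates uniform in $r$ and $\xi$.

⋆ **The case $b\le\tau_r$.** Then $c_m=2^{(m-1)/2}$ for $m\le b$. By (D.3), $F$ satisfies (B.1), and $T_n(F)\le C\ln\ell$.

⋆⋆ **The case $\tau_r<b$ and $m_K\le b$.** The function $x/(\ln x)^2$ increases for $x\ge8$, so (D.2) gives $K\le b/(\ln b)^2=o(s)$. By (D.5) with $m=a$ and (A.1), we get $T_n(F)=o(s)$.

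⋆⋆⋆ **The case $\tau_r<b<m_K$.** The smallest $r$ in this case tends to infinity with $q$. Hence $\lambda(a)\ge\min(a,\tau_r)\to\infty$, and (D.4) gives

$$Q_a^2\le(1+o(1))\,\sigma^2\,\frac{1+2\delta}{1-2\delta}\;2^{\lambda(a)-\lambda(b)} .$$

By (A.1), $(b-1)/a=1+(1+o(1))/s$. Using (D.1) and the monotonicity of $\Lambda(x)/x^{1-1/r}$,

$$\lambda(b)-\lambda(a)\ge\Lambda(a)\left[\Big(\frac{b-1}{a}\Big)^{1-1/r}-1\right]\ge(1-\delta)\frac{\lambda(a)}{s}.$$

With $y=\lambda(a)(\ln2)/s$, we obtain

$$2\lambda(a)(\ln2)\,2^{\lambda(a)-\lambda(b)}\le2s\,ye^{-(1-\delta)y}\le\frac{2s}{e(1-\delta)} .$$

Insert this in (D.5) with $m=a$. The three cases together give

$$\limsup_{n\to\infty}\frac{M_n}{\kappa_n}\le\frac{1+2\delta}{(1-2\delta)(1-\delta)}\quad a.s.$$

The basis does not depend on $\delta$, so we may let $\delta\to0$ along a sequence. Theorem 3.1 gives the reverse inequality. Strong consistency then follows from part 2.1.

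### D.5. Proof of assertion (ii)

For each large $r_0$, choose $q$ such that $b=\tau_{r_0}$. The blocks $r\ge r_0$ fall under the first case above. For $r<r_0$ we have $\tau_r<b$ and $\bar\lambda(b)\le K_{r_0-1}\le\ln b$, so (D.5) with $m=b$ gives $T_n(F)\le C\ln\ell$. Thus $M_n\le C\ln\ln n$ on these ranges of $n$. □

## Appendix E: Proof of theorem 4.1

### E.1. The basis

We construct the dual system first. Let $R_1,R_2,\dots$ be the Rademacher functions and $(\mathbf e_m)$ the canonical basis of $\ell^2$. For $r\ge1$, put

$$H_r=\Big(\sum_{m\le r}2^{m/2}\mathbf e_m\Big)\otimes R_r .$$

Apply lemma B.2 with $B=\|H_r\|_w$, call $J_r$ the resulting dimension, and put

$$g_{r,k}=\mathbf e_{r+J_r+k}\otimes R_r,\qquad1\le k<J_r .$$

The functions $H_r/\|H_r\|_w$ and $g_{r,k}$ are orthonormal. Complete them by elementary functions, using the $\mathbf e_m\otimes W$ when $W$ is not a Rademacher function.

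Infinitely many of the added functions live on $A_1$. We can therefore list all the added functions as $u_1,u_2,\dots$ so that $u_r$ lives on the first $r$ layers. To do so, fix any enumeration and take at step $r$ the first unused function with this property.

Identify the Euclidean space of lemma B.2 isometrically with the span of $u_r$ and the $g_{r,k}$, in such a way that $u=u_r$. Block $r$ consists of $\phi_{r,0}=H_r$ and, for $1\le i\le J_r$,

$$\phi_{r,i}=x_i+\langle x_i,\eta\rangle_w\frac{H_r}{B}=\langle x_i,u_r\rangle_w\,(u_r+\epsilon_iH_r)+\sum_k\langle x_i,g_{r,k}\rangle_w\,g_{r,k}. \tag{E.1}$$

This block is the image of $(H_r,x_1,\dots,x_{J_r})$ under the map $h\mapsto h+\langle h,\eta\rangle_wH_r/B$. Since $\eta\perp H_r$, this map and its inverse have norm at most $2$. The block is thus a basis of its span, with constant at most $4C_0$.

The spans of the blocks are mutually orthogonal and their sum is dense. Listing the blocks in order therefore gives a Schauder basis $(\phi_j)$.

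Let $(f_j)$ be the list of the dual bases of the blocks, each taken within its span. Its linear span is dense, and its partial sum projections are the adjoints of the previous ones. It is therefore a Schauder basis, with dual system $(\phi_j)$. Each $f_j$ is bounded and lives on finitely many layers, so lemma B.1 applies, say with $\delta=1/8$.

### E.2. Fluctuations

Let $\phi=\phi_{r,i}$ have its index outside $S^\star$.

⋆ **The case $r\ge b$.** By (E.1), either $\phi^{[b]}=0$ or a multiple of $\phi$ satisfies (B.1). Hence $T_n(\phi)\le C\ln\ell$.

⋆⋆ **The case $r<b$.** If $J_r\ge b$, every truncation $\phi^{[b]}$ of the block is a multiple of $H_r$, $u_r+H_r$ or $u_r-H_r$. Otherwise the block has at most $b$ elements. We may thus take $D_r(b)=b$, and $t^2=O(\ln\ell)$ in lemma B.1 (iii).

On every layer, $\sup|\phi|\le6\inf|\phi|$. For $m\le r$ this follows from $(2^{m/2}+1)/(2^{m/2}-1)<6$, and on the other layers $|\phi|$ is constant. Since $f^\star$ lives on a fixed finite set of layers, lemma B.1 (i) then gives

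$$\|\phi^{[b]}\|_N+\sqrt N\,\|\phi f^\star\|_\infty\le C\|\phi\|_n .$$

Lemma B.1 (iii) with $m=b$ yields $T_n(\phi)\le C\ln\ell$ again.

We conclude that $M_n=O(\ln\ln n)$ almost surely. By part 2.1, this gives strong consistency under $(H_\alpha)$.

Finally, for one fixed $j\notin S^\star$, the variable $\phi_j(X_1)Y_1$ is centered with finite positive variance. The law of the iterated logarithm shows that $\limsup M_n/\ln\ln n>0$. □
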